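# Exactly Homogeneous Discretization of Pareto Fronts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the equal-step rule of the generalized homotopy method can hold on a whole Pareto front at once, so that the steps close up to a lattice whose edges all have exactly the same length. For $k\ge5$ objectives, every compact part of a $C^\infty$ front carries such a grid for every sufficiently small stepsize, with distortion bounded in terms of $k$ alone. For $k=3$, this is false: for every distortion bound, some almost flat front carries no such grid for small stepsizes. The positive result rests on a geometric theorem. In dimension at least four, every smooth Riemannian metric on a closed ball has global Chebyshev coordinates of any prescribed finite smoothness, with no assumption on curvature. The case $k=4$ remains open.

**Key Words.** Vector optimization, homotopy methods, homogeneous discretization, Chebyshev nets, convex integration.

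## 1. Introduction

The homotopy method of Hillermeier (Ref. 1) treats the Pareto candidates of a problem with $k$ objectives as a manifold of dimension $d:=k-1$. From a known point, it steps along the $d$ axes of a local chart. Each step is rescaled so that, to first order, its length in objective space is a prescribed number $c$. This controls the distances from one point to $d$ neighbors. We ask whether the charts can be chosen so that all these steps fit together into one grid.

**Definition 1.1.** A *front* is an embedded $C^\infty$ hypersurface $\Sigma\subset\mathbb R^k$ no point of which dominates another.

For smooth problems, a front arises whenever the objective map embeds an open, globally efficient part of the candidate manifold. Write $\mathbf 1=(1,\dots,1)$, and let $e_j$ be the unit vectors.

**Definition 1.2.** Let $K\subset\Sigma$ be compact. An *$(L,c)$-grid on $K$* is a map $p$ from a set $Z\subset\mathbb Z^d$ to $\Sigma$ with the following properties.

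- (G1) $\|p(z+e_j)-p(z)\|=c$ whenever both points are defined.
- (G2) $c\|z-z'\|/L\le\|p(z)-p(z')\|\le Lc\|z-z'\|$. Moreover, the determinants $\det(p(z+e_1)-p(z),\dots,p(z+e_d)-p(z),\mathbf 1)$, where defined, are all positive or all negative.
- (G3) Every point of $K$ is within $Lc$ of a grid point. If $\operatorname{dist}(p(z),K)\le Lc$, then all $2d$ neighbors of $z$ belong to $Z$.

Thus, the grid has equal steps, bounded distortion, no flipped cells, and no holes.

For two objectives, equal spacing is a matter of arc length; see Refs. 2–3. For more objectives, existing methods control distances locally (Refs. 1 and 4), optimize packing criteria (Ref. 5), or approximately equalize cell areas (Ref. 6). None of these results provides (G1) on a whole lattice.

The continuous counterpart of a grid is a *Chebyshev chart*, whose coordinate vectors all have unit length. On surfaces, the formula of Hazzidakis (Ref. 7) bounds the total curvature of every coordinate rectangle by $2\pi$. The global existence theorem of Burago, Ivanov, and Malev (Ref. 8) concerns complete simply connected surfaces whose positive and negative total curvatures are both below $2\pi$. We know of no global existence theorem for general metrics in higher dimensions.

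We show that curvature is no obstacle when $d\ge4$. This is unexpected, because the problem has $d$ equations for $d$ unknown functions and so lacks the spare unknowns on which flexibility usually depends. For $d=2$, we show that even fronts of arbitrarily small slope can be obstructed.

Several tools are borrowed. We use corrugations (Refs. 9–10), Nash's smoothing iteration (Ref. 11), and Källén's device of absorbing errors into amplitudes (Ref. 12). Rapid waves act on their background as in general relativity (Ref. 13). That products of solutions of a linear equation can span all functions is an idea of Calderón (Ref. 14). The counterexample uses Roth's method (Ref. 15); discrepancy also yields an obstruction for graph metrics in Ref. 16.

Section 2 states the results and passes from charts to grids. Section 3 constructs the charts. Section 4 treats three objectives.

## 2. Homogeneous Charts and Grids

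### 2.1. Main Results

**Theorem 2.1.** Let $d\ge4$ and $2\le r<\infty$. Let $g$ be a smooth metric on $\mathbb R^d$ with $\mathrm{Id}\le g\le\Lambda\,\mathrm{Id}$, and let $B$ be an open ball. Then, there are a closed cube $Q$ and a $C^r$ map $X:Q\to\mathbb R^d$ with $\det DX>0$ and
$$|\partial X/\partial u_j|_g=1,\qquad j=1,\dots,d,$$
which maps an open subset of $\operatorname{int}Q$ diffeomorphically onto $B$. On this subset, the bi-Lipschitz constant of $X$ is bounded in terms of $d$ and $\Lambda$ alone.

Any smooth metric on a closed ball can be extended and rescaled to satisfy the hypothesis.

**Theorem 2.2.** For each $k\ge5$, there is $L=L(k)$ such that every compact subset of every front in $\mathbb R^k$ carries an $(L,c)$-grid for all sufficiently small $c$.

**Theorem 2.3.** Let $k=3$. For every $L\ge1$ and $0<\eta\le1/2$, there is a front, given as a graph of slope at most $\eta$ over $\mathbf 1^\perp$, with a compact subset that carries no $(L,c)$-grid for any sufficiently small $c$. There is not even a sequence of such grids with $c\to0$ if (G1) is relaxed to edge lengths $c+o(c^2)$, uniformly over the edges.

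In Theorem 2.2, the admissible stepsizes depend on the front and the subset. The proof is an existence proof and is not offered as a practical algorithm.

### 2.2. Volterra Systems

Write $X_j=\partial_jX$. Inner products of vector fields along $X$ refer to $g$, and $\nabla_j$ is the covariant derivative. The first variation of $|X_j|^2$ in the direction $V$ is $2\langle X_j,\nabla_jV\rangle$. If $v_j=\langle X_j,V\rangle$ and $\nabla_jX_j=\sum_{j'}\Gamma_j^{j'}X_{j'}$, then
$$\langle X_j,\nabla_jV\rangle=\partial_jv_j-\sum_{j'}\Gamma_j^{j'}v_{j'}.\tag{1}$$

Split $u=(s,y)$, with $s=(u_1,u_2)$. Indices $\alpha,\beta$ run over $\{1,2\}$, and $l$ runs over $\{3,\dots,d\}$. For $\nu,\mu\ge1$, the norms *in scale $(\nu,\mu)$* are
$$\|F\|_m=\max_{|\sigma|+|\tau|\le m}\ \sup\ \nu^{-|\sigma|}\mu^{-|\tau|}\,|\partial_s^\sigma\partial_y^\tau F|.$$
They decrease when the scale increases. They obey the usual product and composition estimates, with constants independent of the scale. We write $F=O(\theta)$ *in a scale* if $\|F\|_m\le C_m\theta$ for every $m$.

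Functions on boxes are extended by Seeley's linear operator (Ref. 17), applied in each variable. Each derivative of the extension is bounded by the derivatives of the function of componentwise equal or lower order. Hence, extension is bounded uniformly in all scales.

A *Volterra system* on a box has the form
$$Z(u)=Z_0(u)+\sum_{I\ne\emptyset}\int F_I(u,u',Z(u'))\,du'_I.$$
Here, $u'_j$ runs from the lower edge of the box to $u_j$ for $j\in I$, and $u_j'=u_j$ otherwise. The values of $Z$ may lie in a Banach space. The following facts are standard.

**Lemma 2.1.**

(a) Suppose that the $F_I$ are Lipschitz in $Z$ on a tube around $\tilde Z$, and that $\tilde Z$ has a sufficiently small residual $\eta$. Then, there is a solution with $|Z-\tilde Z|\le C\eta$. The threshold and $C$ depend only on the box, the Lipschitz constant, and the tube radius. The solution is as smooth as the data, also in parameters. Linear systems are always uniquely solvable.

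(b) Suppose that only $s$-variables are integrated. Bounds on the norms $\|\cdot\|_m$ of the data, including their $Z$-derivatives, give a bound on $\|Z\|_m$ which is independent of the scale. For linear systems, $\|Z\|_m\le C\|Z_0\|_m$.

**Proof.** Picard iteration contracts in the norm $\sup e^{-b\sum u_j}|Z|$ for large $b$. After differentiation, the highest derivatives of $Z$ occur on the right only under the integrals. They therefore solve a linear Volterra system, and induction on the order applies. □

### 2.3. From Charts to Grids

**Proof of Theorem 2.2 from Theorem 2.1.** Let $P$ project orthogonally onto $\mathbf 1^\perp\cong\mathbb R^d$, and put $\mathbf n=\mathbf 1/\sqrt k$. A difference $v$ of two points of $\Sigma$ has a nonpositive and a nonnegative component. Hence, $|v\cdot\mathbf n|\le\sqrt k\|Pv\|$, and $\Sigma$ is the graph of a smooth $\sqrt k$-Lipschitz function over an open set.

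By Lipschitz extension, mollification, and a cutoff, we obtain an entire smooth graph $\Phi(x)=x+\sigma(x)\mathbf n$ with $\|\nabla\sigma\|\le2\sqrt k$ which agrees with $\Sigma$ over a neighborhood of $PK$. Apply Theorem 2.1 to the induced metric, with $r=4$ and $B\supset PK$. Put $\varphi=\Phi\circ X$, and let $Q$ have its lower corner at $0$.

A chord of parameter length $c$ in direction $j$ has squared length $c^2-c^4\|\varphi_{jj}\|^2/12+O(c^5)$. By (1) and Lemma 2.1, there is $V\in C^2$ with $2\langle X_j,\nabla_jV\rangle=\|\varphi_{jj}\|^2/12$ for all $j$. The corresponding chords of $\varphi^c:=\Phi(X+c^2V)$ have squared length $c^2+O(c^5)$.

Describe a point $p(z)$ of the graph near $\varphi^c(cz)$ by the coordinates
$$v_j(z)=(p(z)-\varphi^c(cz))\cdot\varphi_j(cz).$$
We determine these in order of increasing $n=\sum z_j$. If $z_j=0$, we require $v_j(z)=0$. Otherwise, we require $\|p(z)-p(z-e_j)\|=c$. As long as $|v|_\infty\le c^2$, expanding the square turns the latter equation into
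$$v_j(z)=v_j(z-e_j)+R_j,\qquad |R_j|\le C\big(c^4+c|v(z)|_\infty+c|v(z-e_j)|_\infty\big),$$
with $R_j$ continuous in $v(z)$.

Put $t_0=0$ and $t_{n+1}=(1+4Cc)t_n+2Cc^4$. By induction and Brouwer's theorem, there are solutions with $|v(z)|_\infty\le t_n$. Since $n=O(1/c)$, we have $t_n=O(c^3)$, so the induction is consistent for small $c$.

Thus, (G1) holds and $p(z)=\varphi(cz)+O(c^2)$. Keep those $z$ for which $cz$ lies in the chart domain and $X(cz)$ lies in a fixed small neighborhood of $PK$. For small $c$, the properties of $X$ give (G2) and (G3), with $L$ depending only on $k$. □

## 3. Construction of Homogeneous Charts

### 3.1. Strategy

The construction has two parts.

(A) A predictor makes the first two lengths exact and the others nearly exact. It leaves a small deficit of a particular shape.

(B) A corrector adds waves which oscillate rapidly in $y$ and solve the linearized equations to high order. Their amplitudes solve a hyperbolic system in $s$, so they cannot be localized. Nevertheless, if $du_1$ and $du_2$ are not orthogonal, products of amplitudes represent every function. The averaged quadratic terms can therefore cancel an arbitrary small error.

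Let $Q=[0,1]^d$. For an immersion $X$, let $E^j$ be the frame dual to $X_j$, and put
$$g^{\alpha\beta}=\langle E^\alpha,E^\beta\rangle,\qquad \mathbf X=(X,DX,X_{11},X_{22}).$$
Call a smooth $X$ *$A$-admissible* if $\|X\|,\|DX\|\le A$, $\det DX\ge1/A$, and $g^{12}\ge1/A$.

Let $X^0$ be the inverse of the linear map
$$u_1=bx_1,\qquad u_2=b(x_1+x_2/(2\Lambda)),\qquad u_l=bx_l.$$
Choose $b=b(\Lambda)$ so large that $|X_j^0|\le1/2$. For this map, $g^{12}\ge b^2/(2\Lambda)$. A translation and a homothety allow us to assume that $\overline B\subset X^0(\operatorname{int}Q)$.

### 3.2. Predictor

**Lemma 3.1.** There is $A=A(d,\Lambda)$ with the following property. For $0<a<1/2$, there are $A$-admissible maps $X$ with $|X_1|=1$ for which $X-X^0$ and $|X_j|^2-(1-a^2)$, $j\ge2$, are uniformly as small as we wish.

**Proof.** Start from $X^0$ on $[0,2]^d$, and treat $j=d,\dots,1$ in turn. The target length is $\ell=1$ for $j=1$ and $\ell=\sqrt{1-a^2}$ otherwise.

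Choose distinct $l,l'\ge3$, with $l=j$ if $j\ge3$. For small $\varepsilon>0$, put
$$U(t)=X_{l'}\cos t-\varepsilon X_l\cos2t.$$
This loop never vanishes and has mean zero. Since $|X_j|<\ell$, there is a unique smooth $R(u,t)>0$ with $|X_j+RU|=\ell$. Reparametrize $RU$ by $d\theta\propto dt/R$. The result is a smooth $2\pi$-periodic loop $W(u,\theta)$ of mean zero.

We have $du_\alpha(W)=0$. Also, $du_j(W)\ge-1/2$ for small $\varepsilon$. Indeed, this quantity is negative only if $\cos2t>0$, and there $|\cos t|>1/\sqrt2$, so $R$ is bounded independently of $\varepsilon$.

Replace $X$ by $X+\omega^{-1}\int_0^{\omega u_j}W\,d\theta$, with $\omega$ large. Up to errors $O(1/\omega)$, this replaces $X_j$ by $X_j+W$ and preserves the other columns. It preserves $du_1,du_2$, and hence $g^{12}$, and it multiplies the determinant by at least $1/2$. All lengths remain at most $1+o(1)$. This gives the uniform constant $A$.

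After the last step, $|X_1|-1$ and its first derivatives in $u_2,\dots,u_d$ are $O(1/\omega)$. Replacing $u_1$ by arc length is therefore a $C^1$-small change of variables. Finally, restrict to $Q$. □

The next lemma lengthens one direction while preserving one or two others to first order.

**Lemma 3.2.** Given $A$, there are $a_0,C_0>0$ with the following property. Let $X$ be $A$-admissible, let $I=\{1\}$ or $\{1,2\}$, and let $j\notin I$. Let $0<a\le a_0$, and let $\rho:Q\to[1/2,2]$ be smooth. Then, there is a smooth $\gamma(u,\theta)$, $2\pi$-periodic in $\theta$, with $\gamma(u,0)=0$ and
$$|X_j+\gamma_\theta|^2=|X_j|^2+a^2\rho,\qquad \langle X_\alpha,\nabla_\alpha\gamma\rangle=0\quad(\alpha\in I),\qquad|\gamma_\theta|\le C_0a.\tag{2}$$
For a family of data with $(X,DX,\rho)=O(1)$ in scale $(1,\mu)$, the function $\gamma$ and its $\theta$-derivatives are $O(a)$ in that scale.

**Proof.** Let $D^\alpha$ ($\alpha\in I$) and $D^j$ be the basis dual to $X_\alpha,X_j$ within their span. Since $d\ge4$, Gram–Schmidt applied to a further column gives a unit normal $\mathsf n$ to this span. With a large number $\tau$, put $\phi=\theta+\tau(u_1+u_2)$. We seek $\gamma=a\int_0^\theta W$, where
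$$W=b\cos\phi\ \mathsf n+\sum_{\alpha\in I}v_\alpha D^\alpha+azD^j.$$
Here, $b$ depends only on $u$, while $v_\alpha$ and $z$ have mean zero in $\theta$. The first equation of (2) becomes
$$2z+b^2\cos^2\phi+\Big|\sum v_\alpha D^\alpha+azD^j\Big|^2=\rho.\tag{3}$$

For $a=0$ and $v=0$, a solution is $b=\sqrt{2\rho}$, $z=-(\rho/2)\cos2\phi$. The linearization $(\dot z,\dot b)\mapsto2\dot z+2b\dot b\cos^2\phi$ is an isomorphism onto the continuous periodic functions. Thus, for $a$ and $\sup|v|$ below a uniform threshold, (3) determines $(z,b)$ smoothly in terms of $v$ and the data. The resulting $W$ is bounded and Lipschitz in $v$, uniformly in $\tau$.

The second equation of (2) follows from the Volterra system
$$v_\alpha=\int_0^{u_\alpha}\langle\nabla_\alpha X_\alpha,W\rangle\,du'_\alpha,\qquad\alpha\in I,$$
posed in the space of continuous mean-zero functions of $\theta$. At $v=0$, the loop $W$ is a smooth function of $(u,\phi)$ with mean zero in $\phi$. Integration by parts shows that the residual is $O(1/\tau)$. Lemma 2.1 gives a solution for large $\tau$. The choice of $\tau$ involves only bounds on $s$-derivatives, so one value serves a whole family as in the statement.

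Lemma 2.1 also gives smoothness and the estimates in $u$, in particular for $b$. Once $b$ is known, (3) determines $z$ pointwise in $\theta$. The system is then finite-dimensional with parameter $\theta$, which gives the assertions on $\theta$-derivatives. □

**Lemma 3.3.** For all sufficiently small $a$, there are $2A$-admissible maps $Y$, arbitrarily close to $X^0$ in $C^0$, with
$$|Y_1|=|Y_2|=1,\qquad \big|1-a^2-|Y_l|^2\big|\le a^2/4.$$

**Proof.** Take $X$ from Lemma 3.1. Apply Lemma 3.2 with $I=\{1\}$, $j=2$, and $a^2\rho=1-|X_2|^2$. Put $\tilde Y=X+\omega^{-1}\gamma(u,\omega u_2)$. Then,
$$|\tilde Y_1|^2=1+\omega^{-2}R_1,\qquad |\tilde Y_2|^2=1+\omega^{-1}R_2,$$
where $R_1,R_2$ are smooth functions of $(u,\omega u_2,1/\omega)$, periodic in the second argument.

The field $f=\nabla_1\tilde Y_2=\nabla_2\tilde Y_1$ is bounded as $\omega\to\infty$. Moreover,
$$2\langle f,\tilde Y_1\rangle=\partial_2|\tilde Y_1|^2=O(1/\omega),\qquad 2\langle f,\tilde Y_2\rangle=\partial_1|\tilde Y_2|^2=O(1/\omega).$$
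These bounds also hold for $y$-derivatives.

Regard $f$ as a given $\mathbb R^d$-valued function, and solve
$$\nabla_1Y_2=\text{the projection of }f\text{ onto }\{Y_1,Y_2\}^\perp.\tag{4}$$
On $u_2=0$, prescribe $Y=\tilde Y=X$. On $u_1=0$, determine $Y$ from $Y_2=\tilde Y_2/|\tilde Y_2|_{g(Y)}$. Both families of boundary curves have unit speed.

Integration turns these equations into Volterra systems for $(Y,Y_1,Y_2)$ and their first $y$-derivatives. Their Lipschitz constants are bounded, and $\tilde Y$ has residual $O(1/\omega)$. Hence, a smooth solution exists with $Y-\tilde Y=O(1/\omega)$ in $C^1$. Equation (4) gives $\partial_2|Y_1|^2=\partial_1|Y_2|^2=0$. The remaining claims follow for small $a$ and large $\omega$. □

### 3.3. Products of Linear Waves

Let $X$ be admissible. Extend $\Gamma_j^{j'}$, $g^{11}$, $g^{22}$, and $\log g^{12}$ to $Q^*=[-1,1]\times[0,1]^{d-1}$. On $Q^*$, consider
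$$\partial_\alpha w_\alpha-\sum_\beta\Gamma_\alpha^\beta w_\beta=f_\alpha,\qquad\alpha=1,2.\tag{5}$$
A solution is determined by $w_1$ on $u_1=-1$ and $w_2$ on $u_2=0$. Put $\langle w,w'\rangle=\sum g^{\alpha\beta}w_\alpha w'_\beta$, extended bilinearly to complex vectors, and $|w|^2=\langle w,\bar w\rangle$.

For $f=0$, let $S\phi$ be the solution with data $(0,\phi(u_1))$, and let $T\psi$ be the solution with data $(\psi(u_2),0)$. Fix a smooth $\chi(u_1)$ equal to $0$ for $u_1\le-3/4$ and to $1$ for $u_1\ge-1/2$. Define
$$S_n=S(\chi e^{inu_1}),\qquad T_n=T(e^{inu_2}),\qquad \kappa_t[X]=(d+1)\sum_{|n|,|n'|\le t^{5/4}}|S_n|^2\quad(t\ge1).$$

**Lemma 3.4.** Fix any scale. In the following, $C$ depends only on $g$, $m$, the admissibility constants, and bounds for $\|\mathbf X\|_m$ and $\|\tilde{\mathbf X}\|_m$.

(a) Suppose that the data and source of (5) have the form $e^{inu_1}\hat f$, with $\hat f=0$ for $u_1\le-3/4$. Then, the solution has the same form $e^{inu_1}\hat w$, and $\|\hat w\|_m\le C\|\hat f\|_m$, uniformly in $n$. Moreover, on $Q$,
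$$\|\kappa_t[X]\|_m\le Ct^{5/2},\qquad\|\kappa_t[X]-\kappa_t[\tilde X]\|_m\le Ct^{5/2}\|\mathbf X-\tilde{\mathbf X}\|_m.\tag{6}$$

(b) For real $F$, $2\pi$-periodic in $s$ with Fourier coefficients $F_{nn'}(y)$, put
$$\mathcal PF=\sum_{n,n'}F_{nn'}\langle S_n,T_{n'}\rangle\quad\text{on }Q.$$
Then, $\|\mathcal PF\|_m\le C\|F\|_m$. The operator $\mathcal P$ has a linear right inverse $\mathcal H$ on real functions, with $\|\mathcal Hf\|_m\le C\|f\|_m$.

**Proof.** (a) The solution vanishes for $u_1\le-3/4$. Extending by zero to the left, we can write
$$\hat w_1(u)=\int_0^2e^{-int}(\Gamma\hat w+\hat f)_1(u_1-t,u_2,y)\,dt.$$
The equation for $\hat w_2$ does not involve $n$. Differentiation never reaches the exponential, so the proof of Lemma 2.1 applies uniformly in $n$. The first bound in (6) follows. For the second, note that the difference of two solutions solves an inhomogeneous system of the same kind, and that the coefficients on $Q$ are smooth functions of $\mathbf X$.

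(b) Put $m_1=\exp\int_{-1}^{u_1}\Gamma_1^1$ and $m_2=\exp\int_0^{u_2}\Gamma_2^2$. Substitution in (5) verifies that
$$S\phi=(0,m_2)\phi(u_1)+\int_{-1}^{u_1}H(u,t)\phi(t)\,dt.$$
Here, $H(\cdot,t)$ solves the homogeneous system on $u_1\ge t$, with $H_1=\Gamma_1^2m_2$ on $u_1=t$ and $H_2=0$ on $u_2=0$. Likewise,
$$T\psi=(m_1,0)\psi(u_2)+\int_0^{u_2}H'(u,t)\psi(t)\,dt.$$
The kernels have bounded norms by Lemma 2.1. Multiplying these formulas gives
$$\langle S\phi,T\psi\rangle=m_1m_2g^{12}\,(\mathrm{Id}+\mathcal V)(\phi\otimes\psi),$$
where $\mathcal V$ is a real linear Volterra operator in $s$. Hence, $\mathcal PF=m_1m_2g^{12}(\mathrm{Id}+\mathcal V)(\chi F)$.

Given $f$, extend it to $Q^*$ so that it vanishes for $u_1\le-1/2$. Solve $m_1m_2g^{12}(\mathrm{Id}+\mathcal V)F^*=f$. The solution vanishes there as well, so $\chi F^*=F^*$. Let $\mathcal Hf$ be a periodic extension of $F^*$. □

### 3.4. Corrector

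Fix a small $\varepsilon>0$. For $0<\delta<1$ and $\mu\ge1$, put $\nu=\delta^{-\varepsilon}$. Define the *defect* $\Delta$ of $X$ by
$$\Delta_\alpha=\mu(|X_\alpha|^2-1),\qquad\Delta_l=|X_l|^2-1+\delta\kappa_\nu[X].$$
Primes will refer to the parameters
$$\delta'=\delta^{5/4},\qquad\nu'=\nu^{5/4},\qquad\mu'=\nu^{25}\mu.$$

**Proposition 3.1.** Let $\varepsilon$ be sufficiently small and $N\ge16/\varepsilon$. For each $A_1$, there is $\delta_0>0$ with the following property. Suppose that $\delta\le\delta_0$, that $X$ is $A_1$-admissible, and that
$$\|\mathbf X\|_N\le A_1,\qquad\|\Delta\|_N\le\delta^{11/10}\qquad\text{in scale }(\nu,\mu).$$
Then, there is a smooth $X'$ with
$$\|\mathbf X'-\mathbf X\|_N\le\delta^{1/3},\qquad\|\Delta'\|_N\le(\delta')^{11/10}\qquad\text{in scale }(\nu',\mu').$$

**Proof.** Fix an integer $J\ge1/\varepsilon$. Constants may depend on $g,A_1,N,J$, but not on $\delta$, $\mu$, or the wave indices.

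*Step 1. Smoothing.* Put $(\bar\nu,\bar\mu)=\nu^{1/8}(\nu,\mu)$. Extend $X$ and $\Delta$, and convolve them with a compactly supported kernel of widths $(1/\bar\nu,1/\bar\mu)$, whose moments of orders $1,\dots,N$ vanish. In scale $(\bar\nu,\bar\mu)$, the results satisfy
$$\tilde{\mathbf X}=O(1),\qquad\tilde\Delta=O(\delta^{11/10}),\qquad\|\mathbf X-\tilde{\mathbf X}\|_N+\|\Delta-\tilde\Delta\|_N\le C\nu^{-N/8}\le C\delta^2.\tag{7}$$
Through Step 4, estimates refer to this scale unless stated otherwise, and all coefficients belong to $\tilde X$. In particular, $\Gamma_\alpha^j=O(1)$ and $\Gamma_l^j=O(\bar\mu)$.

*Step 2. Linearization.* Put $\lambda=\nu^{20}\bar\mu$. To $w=(w_1,\dots,w_d)$, associate the displacement $V=\lambda^{-1}\sum w_jE^j$. Let $\Psi(w)$ be the vector of changes in the squared lengths when $\tilde X$ is replaced by $\tilde X+V$, with its first two components multiplied by $\lambda$. Taylor's formula gives
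$$\Psi(w)=\mathcal Lw+\mathcal B(w,w)+\text{cubic remainder}.$$
Apart from the factor $\lambda$ for $j\le2$, component $j$ of $\mathcal B$ is a quadratic form in $(V,V_j)$ with coefficients $O(1)$. Its part in $V_j$ alone is $|V_j|^2$.

For an integer vector $\xi=(\xi_3,\dots,\xi_d)$, equation (1) gives
$$\mathcal L(we^{i\lambda\xi\cdot y})=e^{i\lambda\xi\cdot y}(\mathcal L^\xi+\mathcal L')w,$$
where
$$(\mathcal L^\xi w)_\alpha=2\Big(\partial_\alpha w_\alpha-\sum_j\Gamma_\alpha^jw_j\Big),\qquad(\mathcal L^\xi w)_l=2i\xi_lw_l,$$
$$(\mathcal L'w)_\alpha=0,\qquad(\mathcal L'w)_l=2\lambda^{-1}\Big(\partial_lw_l-\sum_j\Gamma_l^jw_j\Big).$$
Thus, $\|\mathcal L'w\|_m\le C_m\nu^{-20}\|w\|_{m+1}$.

If no component of $\xi$ vanishes, $\mathcal L^\xi$ has a right inverse $G^\xi$ which is bounded uniformly in $\xi$. It is obtained by dividing by $2i\xi_l$ and then solving (5) with zero data. Put
$$P^\xi=G^\xi\sum_{j=0}^{J-1}(-\mathcal L'G^\xi)^j,\qquad\text{so that}\qquad(\mathcal L^\xi+\mathcal L')P^\xi=\mathrm{Id}-(-\mathcal L'G^\xi)^J.\tag{8}$$
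These operators act on $Q^*$; functions on $Q$ are extended first. Their bounds also hold in scale $(\nu',\bar\mu)$, and for the amplitudes $\hat w$ in Lemma 3.4(a).

For the zero frequency, let $G^0f$ solve $(\mathcal Lw)_\alpha=f_\alpha$ with $w_l=0$ and zero data. The remaining components define
$$(\operatorname{red}f)_l=f_l-(\mathcal L'G^0f)_l.$$

*Step 3. Waves.* Consider the triples $\omega=(l,n,n')$ with $|n|,|n'|\le\nu'$. Assign to them distinct positive odd integers $q_\omega\le C\nu^{5/2}$. Let $\xi_\omega$ have component $2q_\omega$ in position $l$ and $q_\omega$ elsewhere. Every nonzero vector $\pm\xi_\omega\pm\xi_{\omega'}$ then has all its components nonzero.

Let $F=(F_3,\dots,F_d)$ be real periodic functions, to be chosen in Step 4. Pad $S_n$ and $T_{n'}$ with zeros, and define
$$w_\omega=q_\omega^{-1}(\mathrm{Id}-P^{\xi_\omega}\mathcal L')\big(S_n+\overline{F_{l,nn'}T_{n'}}\big),\qquad w^{(1)}=\sqrt2\sum_\omega\operatorname{Re}\big(w_\omega e^{i\lambda\xi_\omega\cdot y}\big).$$
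The expression $S_n+\overline{F_{l,nn'}T_{n'}}$ lies in the kernel of $\mathcal L^{\xi_\omega}$. By (8), each wave therefore solves $\mathcal Lw=0$ up to a relative error $O(\nu^{-20J})$. Write
$$\mathcal B(w^{(1)},w^{(1)})=\mathcal B_0+\sum_{\zeta\ne0}\mathcal B_\zeta e^{i\lambda\zeta\cdot y},$$
where $\mathcal B_0$ collects the products of each wave with its own conjugate.

The leading part of component $l'$ of $\mathcal B_0$ is
$$\sum_{l,n,n'}\mathsf M_{l'l}\Big(|S_n|^2+2\operatorname{Re}\big(F_{l,nn'}\langle S_n,T_{n'}\rangle\big)+|F_{l,nn'}T_{n'}|^2\Big).$$
The matrix $\mathsf M$ has diagonal entries $4$ and other entries $1$. It is invertible, and its row sums are $d+1$. If $\Pi$ denotes Fourier truncation to $|n|,|n'|\le\nu'$, it follows that
$$\operatorname{red}\mathcal B_0=\kappa_\nu[\tilde X]\mathbf 1+2\mathsf M\mathcal P\Pi F+\mathcal R(F),\qquad\mathcal R(F)=\mathcal R_0+\mathcal R_1F+\mathcal R_2(F,F).\tag{9}$$
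We claim that, for $F=O(\theta)$ and $F'=O(\theta')$,
$$\mathcal R_0=O(\nu^{-14}),\qquad\mathcal R_1F=O(\nu^{-14}\theta),\qquad\mathcal R_2(F,F')=O(\nu^6\theta\theta').\tag{10}$$

Every term other than the displayed leading part gains a factor $\nu^{-20}$. The gain comes from $\mathcal L'$, from $\lambda^{-1}\partial_l$ acting on an amplitude, or from an extra factor $\lambda^{-1}$. The number of waves costs $O(\nu^{5/2})$. The two $s$-derivatives in the first two components of $\mathcal B$ cost at most another $O(\nu^{5/2})$.

It remains to see that these bounds hold in the scale $(\bar\nu,\bar\mu)$, although the waves have higher frequencies in $s$. In terms without $F$, the factors $e^{\pm inu_1}$ cancel, and Lemma 3.4(a) applies. In terms with $F$, the $m$th norm loses a power of $1+(|n|+|n'|)/\bar\nu$. This loss is absorbed by
$$\|F_{l,nn'}\|_m\le C_{m,p}\big(1+(|n|+|n'|)/\bar\nu\big)^{-p}\|F\|_{m+p},\tag{11}$$
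which holds for every $p$. This proves (10).

*Step 4. Choice of amplitudes.* We want $\Psi$ to be close to $\delta\rho$, where
$$\rho_\alpha=-\frac{\lambda\tilde\Delta_\alpha}{\mu\delta},\qquad\rho_l=\kappa_\nu[\tilde X]-\delta^{1/4}\kappa_{\nu'}[\tilde X]-\frac{\tilde\Delta_l}\delta.$$
For $\varepsilon\le1/350$, equations (6) and (7) give
$$f:=\operatorname{red}\rho-\kappa_\nu[\tilde X]\mathbf 1=O(\nu^{-14}).$$
Starting with $F^{(0)}=0$, put
$$F^{(j+1)}=\mathcal H(2\mathsf M)^{-1}\big(f-\mathcal R(F^{(j)})\big).$$
By (10), $F^{(j)}=O(\nu^{-14})$ and $F^{(j+1)}-F^{(j)}=O(\nu^{-14-8j})$. Only finitely many iterations are used, so their loss of derivatives is harmless.

Take $F=F^{(J)}$. Since $\nu'/\bar\nu=\nu^{1/8}$, estimate (11) makes $F-\Pi F$ smaller than every power of $1/\nu$ in scale $(\nu',\bar\mu)$. Hence, (9) yields
$$\operatorname{red}(\mathcal B_0-\rho)=O(\delta^2)\qquad\text{in scale }(\nu',\bar\mu).\tag{12}$$

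*Step 5. The new map.* Put
$$w^{(2)}=G^0(\rho-\mathcal B_0)-\sum_{\zeta\ne0}e^{i\lambda\zeta\cdot y}P^\zeta\mathcal B_\zeta,\qquad w=\delta^{1/2}w^{(1)}+\delta w^{(2)}.$$
This function is real. Let $V$ be its displacement, and put $X'=X+V$.

We now use the scale $(\nu',\mu')$. All frequencies $\lambda|\zeta|$ and $\lambda|\xi_\omega|$ are $O(\mu')$. Hence, $w^{(1)},w^{(2)}=O(\nu^{c_0})$, with an exponent $c_0$ independent of $\varepsilon,J,N$ and of the order of the norm. After enlarging $c_0$, the quantities
$$V,\quad DV,\quad V_{\alpha\alpha},\quad\lambda V,\quad\lambda V_\alpha$$
are all $O(\delta^{1/2}\nu^{c_0})$. Equations (8) and (12), together with Taylor's formula, give
$$\Psi(w)=\delta\rho+O(\delta^{3/2}\nu^{3c_0}).$$
By (7), adding $V$ to $X$ instead of $\tilde X$ changes $\Psi(w)$ by at most $C\delta^2$ in the $N$th norm.

Since $\mu'/\lambda\le\nu^5$, we obtain, up to errors of $N$th norm at most $C\delta^{3/2}\nu^{3c_0+5}$,
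$$\Delta'_\alpha=\nu^{25}(\Delta_\alpha-\tilde\Delta_\alpha),$$
$$\Delta'_l=\Delta_l-\tilde\Delta_l+\delta\big(\kappa_\nu[\tilde X]-\kappa_\nu[X]\big)+\delta'\big(\kappa_{\nu'}[X']-\kappa_{\nu'}[\tilde X]\big).$$
Choose $\varepsilon$ so small that $\nu^{3c_0+25}\le\delta^{-1/10}$. Then, (6) and (7) give $\|\Delta'\|_N\le C\delta^{7/5}$, while $\|\mathbf X'-\mathbf X\|_N\le C\delta^{2/5}$. Since $7/5>11/8$ and $2/5>1/3$, the assertion follows for small $\delta$. □

### 3.5. Proof of Theorem 2.1

Fix $\varepsilon<1/(375r)$ and $N$ as in Proposition 3.1. Fix a small $a$ and a map $Y$ from Lemma 3.3. We produce a starting point for the corrector by two rounds of corrugation.

For a map $X$ which is bounded in scale $(1,\mu)$, apply Lemma 3.2 with $I=\{1,2\}$ and each $j=l$. For $\hat\mu\ge\mu$, put
$$\hat X=X+\hat\mu^{-1}\sum_l\gamma^l(u,\hat\mu u_l).$$
By (2), in scale $(1,\hat\mu)$,
$$\hat{\mathbf X}-\mathbf X=O(a),\qquad|\hat X_\alpha|^2=|X_\alpha|^2+O(\hat\mu^{-2}),\qquad|\hat X_l|^2=|X_l|^2+a^2\rho_l+O(\mu/\hat\mu).\tag{13}$$

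In the first round, take $X=Y$, $\mu=1$, and $\hat\mu=\delta^{-4}$, with target squared lengths $1-\delta^{1/2}$. Call the result $X^{\mathrm I}$. By the last bound in (2), it is $3A$-admissible if $a$ and then $\delta$ are small.

In the second round, start from $X^{\mathrm I}$. Use the amplitude $\delta^{1/4}$ in place of $a$, the frequency $\mu_0=\delta^{-6}$, and the target squared lengths $1-\delta\kappa_\nu[X^{\mathrm I}]$. By (6) and (13), the required functions $\rho_l$ are $1+o(1)$ in scale $(1,\delta^{-4})$, so Lemma 3.2 applies.

The result $X^{\mathrm{II}}$ satisfies $\mathbf X^{\mathrm{II}}=O(1)$ in scale $(1,\mu_0)$. By (6) and (13), its defect for the parameters $(\delta,\mu_0)$ satisfies
$$\Delta_\alpha=O(\delta^2),\qquad\Delta_l=O(\delta^2+\delta^{5/4}\nu^{5/2}).$$
Thus, Proposition 3.1 applies for small $\delta$, with $A_1$ independent of $\delta$.

Iterate the proposition, with parameters $\delta_n,\nu_n,\mu_n$. The sum of the numbers $\delta_n^{1/3}$ is arbitrarily small, so the hypotheses persist with $2A_1$ in place of $A_1$. We have $\mu_n\le\mu_0\nu_n^{100}$. Therefore, the $n$th increment has $C^r$ norm at most
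$$C\mu_0^r\,\delta_n^{1/3-125\varepsilon r}.$$
The iterates converge in $C^r$ to a map $X$. The defects and $\delta_n\kappa_{\nu_n}$ tend to zero, so $|X_j|=1$ for all $j$. Also, $\det DX\ge1/(4A)$, and $X$ is arbitrarily close to $X^0$ in $C^0$.

Consequently, $X$ has degree one over $B$. Since its Jacobian is positive, every point of $B$ has exactly one preimage, and that preimage lies in $\operatorname{int}Q$. Both $DX$ and its inverse are bounded in terms of $d$ and $\Lambda$. The convexity of $Q$ and $B$ gives the bi-Lipschitz bound. □

## 4. Three Objectives

**Example 4.1. An Array of Cones.** Choose a smooth function $\beta$ on $[0,\infty)$ with $-1\le\beta'\le0\le\beta''$, such that $\beta'\beta''<0$ on $[0,1/4]$ and $\beta=0$ on $[1/3,\infty)$. For a large integer $q$, put
$$\sigma(x)=(\eta/q)\,\beta\big(q\operatorname{dist}(x,q^{-1}\mathbb Z^2)\big),\qquad x\in\mathbf 1^\perp\cong\mathbb R^2.$$
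Round off the tips inside discs of radius $\varrho<1/(8q)$, keeping $\|\nabla\sigma\|\le\eta$. Let $\Sigma$ be the graph, and let $K$ be its part over the closed disc of radius $3$.

The function $h(v)=v\cdot\mathbf n-\sigma(Pv)$ increases strictly in every coordinate. Hence, $\Sigma$ is the Pareto front of the problem of minimizing $f(v)=v$ subject to $h(v)=0$.

A radial graph with profile $\sigma(t)$ has Gaussian curvature $\mathcal K=\sigma'\sigma''/(t(1+\sigma'^2)^2)$. Thus, $\mathcal K\le0$ outside the rounded tips. On the annuli $1/8\le q\operatorname{dist}(x,q^{-1}\mathbb Z^2)\le1/4$, we have $\mathcal K\le-c_1q^2$, where $c_1>0$ is independent of $q$ and $\varrho$.

We first need a limiting form of the Hazzidakis bound.

**Lemma 4.1.** Suppose that $K$ carries $(L,c)$-grids for a sequence $c\to0$, with edge lengths $c+o(c^2)$. Then, there is a $2L$-bi-Lipschitz map $X$ from $[0,1]^2$ into the disc of radius $3$ such that, for every axis-parallel rectangle $R\subset[0,1]^2$,
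$$\Big|\int_{X(R)}\mathcal K\,dA\Big|\le2\pi.\tag{14}$$
Here, $dA$ is the area element of the graph.

**Proof.** By (G3), we can start from a grid point near the center and obtain a full lattice square of side at least $1/c+1$. Project it, rescale the indices by $c$, and interpolate piecewise affinely. By (G2), a subsequence converges uniformly to a $2L$-bi-Lipschitz map $X$.

Consider a cell with vertices $p_{00},p_{10},p_{11},p_{01}$, and put
$$D=p_{11}-p_{10}-p_{01}+p_{00}.$$
The inner products of $D$ with the two diagonals, and of the diagonals with each other, are signed half-sums of the squared edge lengths with coefficient sum zero. They are therefore $o(c^3)$. The diagonals have length at least $c/L$, and the normal components of all these vectors are $O(c^2)$. It follows that the tangential component of $D$ is $o(c^2)$.

Choose a global orthonormal tangent frame, with connection form $\varpi$. Represent the tangential part of $p(z+e_\alpha)-p(z)$ in this frame by a complex number $\zeta_\alpha(z)$. For the edge from $z$ to $z+e_\alpha$, and for $\beta\ne\alpha$, the estimate on $D$ gives
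$$\vartheta:=\arg\frac{\zeta_\beta(z+e_\alpha)}{\zeta_\beta(z)}=-\int_{\text{edge}}\varpi+o(c).\tag{15}$$
The integral is taken over the projected segment.

By (G2), we may orient the frame so that $\psi=\arg(\zeta_2/\zeta_1)$ lies in $[\psi_0,\pi-\psi_0]$, with $\psi_0>0$ independent of $c$. Modulo $2\pi$, the oriented sum of $\vartheta$ around a cell equals
$$-\psi_{00}+\psi_{10}-\psi_{11}+\psi_{01}.$$
The sum of $\vartheta$ is $o(1)$, and the displayed expression has modulus at most $2\pi-4\psi_0$. Hence, they are equal.

Sum over a lattice rectangle. Interior edges cancel, and only the four corner values of $\psi$ remain. The boundary has $O(1/c)$ edges, so (15) gives $|\oint\varpi|\le2\pi+o(1)$. These line integrals converge, because the curves converge uniformly with bounded speed. Stokes' theorem for Lipschitz maps and $d\varpi=-\mathcal K\,dA$ give (14). □

**Proof of Theorem 2.3.** Suppose that the conclusion of Lemma 4.1 holds for Example 4.1. Let $\rho(u)\,du$ be the pullback under $X$ of the measure $-\mathcal K\,dA$, and put
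$$\Omega(u)=\int_{[0,u_1]\times[0,u_2]}\rho.$$
Then, $|\Omega|\le2\pi$. Below, positive constants depend only on $L$, $\eta$, and $\beta$.

The image of $X$ contains a disc of radius $1/(4L)$. For large $q$, it follows that $\rho\ge c_2q^2$ on a set of area at least $c_3$. Moreover, $\rho\ge0$ outside at most $Cq^2$ exceptional sets, each of diameter at most $4L\varrho$.

Choose the integer $n$ so that
$$c_3/6<4Cq^22^{-n}\le c_3/3,$$
and take $\varrho$ so small that $4L\varrho<2^{-n}$. For $j=0,\dots,n$, divide the unit square into dyadic rectangles with sides $2^{-j}$ and $2^{j-n}$. Call a rectangle *good* if it misses the exceptional sets. Each exceptional set meets at most four rectangles, so the other rectangles have total area at most $c_3/3$.

Let $h_R$ be the product of the Haar functions of the two sides of $R$, each equal to $-1$ on the left half and $1$ on the right half. Fubini's theorem gives
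$$\int\Omega h_R=\int_R t_R\,\rho,$$
where $t_R$ is the product of the distances of the two coordinates to the ends of the respective sides. With $b=c_3/12$, we have $t_R\ge b^22^{-n}$ outside a fraction $4b$ of $R$.

Let $H_j$ be the sum of $h_R$ over the good rectangles of shape $j$. Since $\rho\ge0$ on these rectangles,
$$\int\Omega H_j\ge b^22^{-n}\,c_2q^2\,(c_3-c_3/3-4b)\ge c_4>0.$$
The functions $H_0,\dots,H_n$ are orthogonal and bounded by $1$. Bessel's inequality yields
$$4\pi^2\ge\int\Omega^2\ge(n+1)c_4^2.$$
This is false when $q$, and hence $n$, is large. □

**Remark 4.1.** The argument of Section 2.3 works in every dimension. Theorem 2.3 therefore shows that Theorem 2.1 fails for $d=2$. The corrector also works for $d=3$, but the predictor needs two directions besides $X_1$ and $X_2$. We do not know whether Theorem 2.2 holds for four objectives.

## References

1. HILLERMEIER, C., *Generalized Homotopy Approach to Multiobjective Optimization*, Journal of Optimization Theory and Applications, Vol. 110, pp. 557–583, 2001.
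2. PEREYRA, V., SAUNDERS, M., and CASTILLO, J., *Equispaced Pareto Front Construction for Constrained Biobjective Optimization*, Report CSRCR2010-04, San Diego State University, 2010.
3. JIANG, L., HUANG, C., and CHEN, L., *SURF: Steering the Scalarization Weight to Uniformly Traverse the Pareto Front*, arXiv:2605.20619, 2026.
4. EICHFELDER, G., *Adaptive Scalarization Methods in Multiobjective Optimization*, Springer, Berlin, 2008.
5. ZHANG, X., LI, G., LIN, X., ZHANG, Y., CHEN, Y., and ZHANG, Q., *Gliding over the Pareto Front with Uniform Designs*, Advances in Neural Information Processing Systems, Vol. 37, 2024.
6. JIANG, L., SATTIGERI, P., and CHEN, L., *SURFACE: Preference Distribution Matching on Pareto Fronts via Scalarization Steering*, arXiv:2611.17484, 2026.
7. HAZZIDAKIS, J. N., *Über einige Eigenschaften der Flächen mit constantem Krümmungsmass*, Journal für die Reine und Angewandte Mathematik, Vol. 88, pp. 68–73, 1880.
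8. BURAGO, Yu., IVANOV, S., and MALEV, S., *Remarks on Chebyshev Coordinates*, arXiv:math/0506580, 2005.
9. NASH, J., *$C^1$ Isometric Imbeddings*, Annals of Mathematics, Vol. 60, pp. 383–396, 1954.
10. GROMOV, M., *Partial Differential Relations*, Springer, Berlin, 1986.
11. NASH, J., *The Imbedding Problem for Riemannian Manifolds*, Annals of Mathematics, Vol. 63, pp. 20–63, 1956.
12. KÄLLÉN, A., *Isometric Embedding of a Smooth Compact Manifold with a Metric of Low Regularity*, Arkiv för Matematik, Vol. 16, pp. 29–50, 1978.
13. HUNEAU, C., and LUK, J., *High-Frequency Solutions to the Einstein Equations*, arXiv:2404.07659, 2024.
14. CALDERÓN, A. P., *On an Inverse Boundary Value Problem*, Seminar on Numerical Analysis and Its Applications to Continuum Physics, Rio de Janeiro, pp. 65–73, 1980.
15. ROTH, K. F., *On Irregularities of Distribution*, Mathematika, Vol. 1, pp. 73–79, 1954.
16. BENJAMINI, I., *Euclidean vs Graph Metric: The Fixed-Source Problem*, arXiv:2606.13271, 2026.
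17. SEELEY, R. T., *Extension of $C^\infty$ Functions Defined in a Half Space*, Proceedings of the American Mathematical Society, Vol. 15, pp. 625–626, 1964.
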